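\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{Optimal Multi-Draft Speculative Decoding for Log-Concave Drafts\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Draft Speculative Decoding (MDSD) accelerates a language model by proposing $n$ draft tokens and returning one of them as often as the target distribution allows. Hu et al.\ expressed the optimal acceptance rate as a subset selection problem, and solved it by sorting for sampling with replacement and conditional Poisson sampling. Their method requires a fixed order of the vocabulary that suits the draft distribution, and it does not produce a verification algorithm. This paper removes both limitations for every draft distribution with a strongly log-concave generating polynomial. This class contains both of their cases, independent drafts from different models, determinantal sampling, and sampling under quota or matroid constraints. We show that peeling tokens off the vocabulary solves the subset selection problem exactly. We then give a deterministic algorithm for the optimal rate, and a lossless verification algorithm that attains it exactly. For a vocabulary of size $V$ and probabilities with common denominator $M$, both use $V\cdot\poly(n,\log(VM))$ evaluations of the generating polynomial, the latter in expectation. The running time is also nearly linear in $V$ for the standard sampling methods in the class.
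\end{abstract}

\section{Introduction}\label{se:intro}

Speculative decoding \citep{leviathan,chen23} lets a cheap model guess the next token and lets the target model check the guess, without changing the distribution of the output. Multi-Draft Speculative Decoding (MDSD) makes $n$ guesses for the same position. Once the joint distribution of the drafts is fixed, the best way to check them solves an optimal transport problem with $V^{n+1}$ variables, where $V$ is the vocabulary size \citep{spectr}.

Hu et al.\ \citep{hu} reduced the value of this problem to a minimization over subsets of the vocabulary. Under a condition they call $q$-convexity, an optimal subset is a prefix of one sorted list. This gives the optimal acceptance rate in nearly linear time for sampling with replacement and for conditional Poisson sampling (CPS). Thomas and Pal \citep{thomas} later approximated the optimal transport itself for sampling with replacement. Their verifier has a tunable error in both the acceptance rate and the output distribution. For the same sampling method, Chen et al.\ \citep{quota} found the best lossless verifier among those that inspect the drafts one at a time, which can fall short of the optimal rate. These results leave two questions.

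(1) Can the optimal acceptance rate be computed in nearly linear time without $q$-convexity? The condition already fails for two different draft models. The available general method is submodular minimization, for which the recent algorithm of Ene and Nguyen \citep{ene} uses $O(V^2\log V)$ evaluations and $\widetilde O(V^3)$ further operations.

(2) Can a verifier of comparable cost be exactly lossless and exactly optimal, even when the drafts depend on each other?

We answer both questions for log-concave draft distributions. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that a peeling rule finds an optimal subset for every log-concave draft distribution (Theorem~\ref{th:peel}). For sampling with replacement, it reduces to the sorted prefix algorithm of \citep{hu}. We assume neither independence of the drafts nor real stability of their generating polynomial.
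\item Plain peeling is quadratic in $V$. We prove a version of the rule that looks ahead, and use it to compute the exact optimal rate with nearly linearly many evaluations (Theorem~\ref{th:fast}).
\item We construct a lossless verifier whose acceptance rate equals the optimum, at nearly linear expected cost, for the same class (Theorem~\ref{th:verify}).
\end{itemize}

\section{Preliminaries}\label{se:prelim}

\subsection{Multi-Draft Speculative Decoding}
Let $\Sigma$ be the vocabulary, $V=|\Sigma|$, and let $p$ be the target distribution. The drafts are $(X_1,\dots,X_n)\sim p_{\mathrm{draft}}$ with $n\ge2$, and $S=\{X_1,\dots,X_n\}$ is the set of distinct drafted tokens. A verification algorithm sees the drafts and outputs a token. It is \emph{lossless} if the output has distribution $p$. Its \emph{acceptance rate} is the probability that the output lies in $S$.

For a vector $w$, write $w(H)=\sum_{x\in H}w_x$. Let $Q(H)=\Pr(S\subseteq H)$. Hu et al.\ \citep{hu} proved that the highest acceptance rate of a lossless verifier is
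\begin{equation}\label{eq:subset}
\alpha^\ast(p,p_{\mathrm{draft}})=1+\min_{H\subseteq\Sigma}\bigl(p(H)-Q(H)\bigr).
\end{equation}
The function being minimized is always submodular, because
\begin{equation}\label{eq:super}
Q(H\cup T)+Q(H\cap T)-Q(H)-Q(T)=\Pr(S\subseteq H\cup T,\ S\text{ meets both }H\setminus T\text{ and }T\setminus H).
\end{equation}
Tokens that are never drafted do not affect the minimum in \eqref{eq:subset}. We delete them from $\Sigma$ and restore them only in the last step of the verifier.

We write $\one_H$ for the indicator vector of $H$, $e_x=\one_{\{x\}}$, and $H\pm x$ for adding or removing a token. Inequalities between vectors or matrices are entrywise.

\subsection{Log-Concave Draft Distributions}\label{se:lc}
The \emph{generating polynomial} of the drafts is $g(\xi)=\E\prod_{j=1}^n\xi_{X_j}$ for $\xi\in\mathbb R^\Sigma$. It is homogeneous of degree $n$, and $Q(H)=g(\one_H)$.

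\begin{definition}[Log-Concave Draft Distribution]
The distribution $p_{\mathrm{draft}}$ is \emph{log-concave} if $g$ and each of its partial derivatives, of every order, is either identically zero or log-concave on the positive orthant.
\end{definition}

Such polynomials are called strongly log-concave, completely log-concave, or Lorentzian \citep{gurvits,anari,branden}. They include the homogeneous real stable polynomials with nonnegative coefficients, and the polynomials $\sum_{\mu\in J}\xi^\mu/\mu!$ for $J$ the set of bases of a matroid or discrete polymatroid. They are closed under products and nonnegative linear substitutions \citep{branden}. The following sampling methods are therefore log-concave.
\begin{itemize}[leftmargin=*,noitemsep]
\item \emph{Independent drafts} $X_j\sim q_j$, where $g$ is a product of linear forms. Sampling with replacement and the greedy drafts of \citep{hu} are special cases.
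\item \emph{CPS}, where $\Pr(S)\propto\prod_{x\in S}q(x)$ on sets of size $n$, and its restriction to the bases of any matroid.
\item \emph{Determinantal sampling}, where $\Pr(S)\propto\det(v_x^\top v_y)_{x,y\in S}$ on sets of size $n$, for features $v_x\in\mathbb R^d$.
\item \emph{Quota sampling}: partition $\Sigma$ into $m$ classes, and condition sampling with replacement or CPS on an upper bound for the number of drafts in each class.
\item \emph{Unions of independent batches} of the above.
\end{itemize}

These distributions need not be $q$-convex. With $Q(x|H)=Q(H+x)-Q(H)$, that condition asks for positive weights $q$ such that $Q(x|H)/q(x)\le Q(y|H+x)/q(y)$ for all distinct $x,y\notin H$. Draw one token uniformly from $\{1,2,3\}$ and one independently and uniformly from $\{4,5,6\}$. Taking $(H,x,y)=(\{4,5\},1,6)$ forces $q(1)\ge2q(6)$, while $(\{2,3\},6,1)$ forces $q(6)\ge2q(1)$.

They need not be real stable either. Take three draws with replacement from two equally likely tokens, conditioned on at most two copies of the first. Then $g\propto\xi_2(3\xi_1^2+3\xi_1\xi_2+\xi_2^2)$, and $g(\xi_1,1)$ has non-real roots.

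\subsection{Cost Model}
Let $M$ be a given common denominator of the entries of $p$ and the coefficients of $g$, and let $L=\log_2(nVM)$. We count evaluations of $g$. We also count exact arithmetic operations, comparisons and biased coin flips when $g$ has a \emph{summary of size $\Gamma$}, meaning that
\[
g(\xi)=G\Bigl(\sum_{x\in\Sigma}\sum_{k=1}^n\xi_x^k\,a_{x,k}\Bigr)
\]
for given vectors $a_{x,k}\in\mathbb R^\Gamma$ and a function $G$ computable in $\Gamma$ operations.

Independent drafts are summarized by their linear forms, and CPS by the power sums $\sum_x(q(x)\xi_x)^k$ through Newton's identities. Both have $\Gamma=\poly(n)$. Quota sampling uses these sums for each class, so $\Gamma=\poly(n,m)$. For determinantal sampling, $g$ is proportional to a coefficient of the characteristic polynomial of $\sum_x\xi_xv_xv_x^\top$, so $\Gamma=\poly(d)$. For an arbitrary matroid we claim only the bound on evaluations.

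Related work is discussed in Appendix~\ref{se:related}, and the proofs are in Appendix~\ref{se:proofs}.

\section{Optimal Acceptance Rate by Peeling}\label{se:peel}

The verifier will need a more general problem than \eqref{eq:subset}. Let $[A,B]=\{H:A\subseteq H\subseteq B\}$, let $w\in\mathbb R^{B\setminus A}$, and set
\[
f(H)=w(H\setminus A)-Q(H),\qquad H\in[A,B].
\]
A chain $A=B_0\subset B_1\subset\dots\subset B_k=B$ that grows by one token at a time is \emph{exact for $w$} if, for all $i\le j$, the minimum of $f$ over $[B_i,B_j]$ is attained by a member of the chain.

\subsection{The Peeling Rule}
Start from $B$, and repeat the following step until $B=A$. If $Q(B)>0$, remove a token $x\in B\setminus A$ that maximizes $w_x/\partial_xg(\one_B)$. If $Q(B)=0$, remove one that maximizes $w_x$.

\begin{theorem}\label{th:peel}
For every log-concave draft distribution, the sets visited by the peeling rule form an exact chain. In particular, with $A=\varnothing$, $B=\Sigma$ and $w=p$,
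\[
\alpha^\ast(p,p_{\mathrm{draft}})=1+\min_j\bigl(p(B_j)-Q(B_j)\bigr).
\]
\end{theorem}

For sampling with replacement, $\nabla g$ is always proportional to $q$, so the rule sorts by $p/q$. In general the order of the remaining tokens changes after each removal, and the rule computes $\Theta(V^2)$ derivatives.

\subsection{Peeling with Lookahead}
Call $x\in B\setminus A$ \emph{removable} if $f(H)\ge\min\{f(B),f(H-x)\}$ for all $H\in[A,B]$. Any sequence of removals of removable tokens gives an exact chain. Indeed, for $i<j$, each $H\in[B_i,B_j]$ is no better than either $B_j$ or a set in $[B_i,B_{j-1}]$, and we can induct on $j$.

We will certify removability by the gradient at a point below $\one_B$, so that the same computation can serve many removals.

\begin{definition}[Floor]
A point $b\ge0$ is a \emph{floor} for $c\ge0$ if there is a continuous path from $b$ to $c$ in the nonnegative orthant whose points $\xi$ all satisfy
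\[
g(\xi)>0,\qquad\nabla g(\xi)\ge\nabla g(b),\qquad g(c)\ge g(\xi)+\nabla g(\xi)\cdot(c-\xi).
\]
\end{definition}

\begin{lemma}[Lookahead]\label{le:look}
Let $p_{\mathrm{draft}}$ be log-concave, let $b$ be a floor for $c$, and let $0\le a\le c$. If $\partial_xg(a)>\partial_xg(b)$ for some token $x$, then
\[
g(c)-g(a)\ge\nabla g(b)\cdot(c-a).
\]
Consequently, $x\in B\setminus A$ is removable in each of the following cases:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $w_x\ge\partial_xg(\one_B)$;
\item some floor $b$ for $\one_B$ has $w_y\le\partial_yg(b)$ for all $y\in B\setminus A$, with equality at $y=x$;
\item $w_y\le0$ for all $y\in B\setminus A$.
\end{enumerate}
\end{lemma}

\section{Computing the Optimal Acceptance Rate in Nearly Linear Time}\label{se:fast}

\begin{theorem}\label{th:fast}
Let $p_{\mathrm{draft}}$ be log-concave, and let the entries of $w$ be multiples of $1/M$. A deterministic algorithm finds an exact chain for $w$ on any interval $[A,B]$ with $V\poly(n,L)$ evaluations of $g$. If $g$ has a summary of size $\Gamma$, it takes $V\Gamma\poly(n,L)$ operations. The same bounds hold for computing $\alpha^\ast(p,p_{\mathrm{draft}})$ exactly.
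\end{theorem}

The algorithm maintains a stack of floors, and ignores a token for as long as a floor shows that it is not yet needed. Each new floor is modeled on the tokens removed recently. As a result, a token is passed to a new floor only after its margin $\partial_xg(\one_B)-w_x$ has shrunk by a constant factor.

\subsection{Local Geometry}
The algorithm runs in stages. At the start of a stage let $o=\one_B$, and suppose that $g(o)>0$. For the duration of the stage define
\[
\ip uv=u^\top\nabla^2g(o)\,v,\qquad |u|_z=\frac{\ip uz}{\ip zz},\qquad
\mathcal R=\Bigl\{\xi:0\le\xi\le o,\ |o-\xi|_o\le\tfrac1{8n}\Bigr\}.
\]
The quantity $|u|_z$ is linear in $u$, and we use it only for $u,z\ge0$ with $\ip zz>0$. Let $\mathcal K$ be the set of vectors $k$ such that $\nabla^2g(\xi)k\ge0$ and $k^\top\nabla^2g(\xi)k\ge0$ for all $\xi\in\mathcal R$. Write $b\preceq c$ if $c-b\in\mathcal K$.

\begin{lemma}\label{le:local}
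The following hold for a log-concave draft distribution.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For $\xi\in\mathcal R$, we have $g(\xi)>0$, $\nabla g(\xi)\ge\frac34\nabla g(o)$, and $\frac12\nabla^2g(o)\le\nabla^2g(\xi)\le\nabla^2g(o)$.
\item $\mathcal K$ is a convex cone containing the nonnegative orthant.
\item If $|u|_z\le\frac14$, then $u\preceq z$.
\item If $b\in\mathcal R$, $0\le c\le o$ and $b\preceq c$, then $c\in\mathcal R$, the gradient of $g$ is nondecreasing along the segment from $b$ to $c$, and $b$ is a floor for $c$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm}
Set $\beta=1/20$ and $\delta=1/(20n^2M)$. The current set $B$ is a global variable. A token $x\in B\setminus A$ is \emph{reached} at a point $\xi$ if $w_x\ge\partial_xg(\xi)$.

The procedure $\textsc{Peel}(z,U)$ is called with $c_0=\one_B$ and $b=c_0-z$ satisfying
\begin{equation}\label{eq:pre}
0\le z\le c_0,\qquad\ip zz>0,\qquad b\in\mathcal R,\qquad U=\{x\in B\setminus A:x\text{ is reached at }b\}\ne\varnothing.
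\end{equation}
It does the following.
\begin{enumerate}[leftmargin=*]
\item Remove every token of $U$ that is reached at $c_0$. If there is none, remove a token of $U$ that is reached first along the segment from $c_0$ to $b$.
\item While $U\cap B\ne\varnothing$ and $|c_0-\one_B|_z\le\beta$, run an \emph{epoch}:
\begin{enumerate}[label=(\alph*)]
\item Let $c_1=\one_B$, $h=c_0-c_1+\delta z$ and $\tau=\ip hh/\ip ho$. Let $\kappa$ solve the fractional knapsack problem
\begin{equation}\label{eq:knap}
\max\ \ip\kappa o\quad\text{s.t.}\quad0\le\kappa\le\one_{U\cap B},\quad|\kappa|_h\le1.
\end{equation}
Set $z'=\frac12(\kappa+\tau c_1)$ and $b'=c_1-z'$.
\item Let $U'$ be the set of tokens in $U\cap B$ that are reached at $b'$. If $U'\ne\varnothing$, call $\textsc{Peel}(z',U')$.
\item Sort $(U\cap B)\setminus U'$ by the order in which its tokens are reached along the segment from $b'$ to $b$. While tokens remain in this list and $|c_1-\one_B|_{z'}\le\beta$, remove the next one.
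\end{enumerate}
\end{enumerate}

A \emph{stage} sets $z=o/(8n)$ and calls $\textsc{Peel}(z,U)$ on the tokens reached at $o-z$, if there are any. Then, while $B\ne A$ and $|o-\one_B|_z\le\beta$, it removes the remaining tokens in decreasing order of $w_x/\partial_xg(o)$. We run stages until $B=A$ or $Q(B)=0$. In the latter case we remove the rest of $B\setminus A$ in decreasing order of $w_x$.

\begin{lemma}\label{le:correct}
Every call satisfies \eqref{eq:pre}, the algorithm terminates, and every token is removable when it is removed.
\end{lemma}

\subsection{Complexity}
\begin{lemma}\label{le:count}
There are $O(L)$ stages, and each call runs $O(L^2)$ epochs. Within a stage, each token belongs to the set $U$ of $O(L^4)$ calls.
\end{lemma}
An epoch spends $\poly(n,L)$ evaluations on each token of $U$, which leads to Theorem~\ref{th:fast}.

\section{An Optimal Verification Algorithm}\label{se:verify}

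\begin{theorem}\label{th:verify}
For every log-concave draft distribution, the algorithm of Section~\ref{se:alg} is lossless and has acceptance rate exactly $\alpha^\ast(p,p_{\mathrm{draft}})$. In expectation it uses $V\poly(n,L)$ evaluations of $g$. If $g$ has a summary of size $\Gamma$, it takes $V\Gamma\poly(n,L)$ operations in expectation.
\end{theorem}

As in the decomposition of Khisti et al.\ \citep{khisti}, we first select one draft and then apply single-draft speculative sampling. The task is to give the selected draft an optimal distribution.

\subsection{The Distribution of the Selected Draft}
For $r\in\mathbb R^{B\setminus A}$ and $H\in[A,B]$, define the \emph{slack}
\[
s_r(H)=r(H\setminus A)-Q(H)+Q(A).
\]
The vector $r$ is a \emph{base} of $[A,B]$ if all slacks are nonnegative and $s_r(B)=0$. A set with zero slack is \emph{tight}. If $C$ is tight for a base $r$, then $r$ restricts to bases of $[A,C]$ and $[C,B]$; we call this \emph{splitting at $C$}. Conversely, by \eqref{eq:super}, bases of $[A,C]$ and $[C,B]$ together form a base of $[A,B]$.

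\begin{lemma}\label{le:base}
Given an exact chain for $w$ and the values of $f$ on it, $O(V)$ additions, subtractions and comparisons produce a base $r$ of $[A,B]$ with
\[
\sum_x(r_x-w_x)_+=f(A)-\min f,\qquad\sum_x(w_x-r_x)_+=f(B)-\min f.
\]
\end{lemma}

For $w=p$ on $[\varnothing,\Sigma]$, this gives a probability vector $r$ with $\sum_x\min(p_x,r_x)=\alpha^\ast$.

\subsection{Random Splitting}
We now move a base at random, preserving its mean, so as to create tight sets. Fix $[A,B]$ and let $U=B\setminus A$. Every base satisfies $\ell_x\le r_x\le u_x$, where
\[
\ell_x=Q(A+x)-Q(A),\qquad u_x=Q(B)-Q(B-x).
\]
Put
\[
d_x=u_x-\ell_x=\Pr(x\in S\subseteq B,\ |S\cap U|\ge2),\qquad\Phi[A,B]=\sum_{x\in U}d_x.
\]
Call $x$ \emph{low} if $r_x-\ell_x<d_x/(2n)$, and \emph{high} if $u_x-r_x<d_x/(2n)$. No token is both. With $t_0=1/(4n)$ and $\eta=1/(8nM)$, the procedure $\textsc{Refine}$ acts on a base $r$ of $[A,B]$ as follows.
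\begin{enumerate}[leftmargin=*]
\item Let $C$ contain $A$, all low tokens, no high tokens, and each other token of $U$ independently with probability $1/2$. Apply Lemma~\ref{le:base} with $w=r$ on $[A,C]$ and on $[C,B]$, and join the results into a base $r^+$. Put $r^t=r-t(r^+-r)$.
\item If $r^{t_0}$ is a base, let $t=t_0$. Otherwise bisect $[0,t_0]$ to find $t<t'\le t+\eta$ such that $r^t$ is a base and $r^{t'}$ is not. In this case also find $H$ with $s_{r^{t'}}(H)<0$, a token $y\in H\setminus A$ with $r^{t'}_y<r_y$, and a token $x\in B\setminus H$ with $r^{t'}_x>r_x$.
\item With probability $t/(1+t)$, replace $r$ by $r^+$, split at $C$, and stop. Otherwise replace $r$ by $r^t$, and stop if $t=t_0$.
\item Among the sets in $[A,B]$ that contain exactly one of $x$ and $y$, let $T$ have the least slack, and call this slack $\sigma$. Add $\pm\sigma(e_x-e_y)$ to $r$, with a uniformly random sign. If $T$ is now tight, split at $T$.
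\end{enumerate}
One exact chain tests whether $r^t$ is a base, and two exact chains find $T$. Thus $\textsc{Refine}$ uses $O(L)$ exact chains.

\begin{lemma}\label{le:refine}
$\textsc{Refine}$ returns one or two intervals with a base on each, and it preserves $r$ in expectation. The expected sum of $\Phi$ over the returned intervals is at most $\bigl(1-\frac1{24n^6}\bigr)\Phi[A,B]$.
\end{lemma}

\subsection{Verification Algorithm}\label{se:alg}
\begin{enumerate}[leftmargin=*,noitemsep]
\item Compute a base $r^\ast$ of $[\varnothing,\Sigma]$ from Lemma~\ref{le:base} with $w=p$. Start with $[A,B]=[\varnothing,\Sigma]$ and $r=r^\ast$.
\item While $|S\setminus A|\ge2$, apply $\textsc{Refine}$. If it splits at a set $C$, continue with $[A,C]$ when $S\subseteq C$, and with $[C,B]$ otherwise.
\item Let $Y$ be the only token in $S\setminus A$. Output $Y$ with probability $\min(1,p_Y/r^\ast_Y)$. Otherwise output a sample from the distribution proportional to $(p-r^\ast)_+$, where $r^\ast$ is zero on tokens that are never drafted.
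\end{enumerate}

\section{Conclusion}
For log-concave draft distributions, the optimal acceptance rate of MDSD can be both computed and attained exactly, at a cost nearly linear in the vocabulary size.

Our results are theoretical. The factors $\poly(n,L)$ are large, we count arithmetic operations rather than bit operations, and we report no experiments. For the value of $\alpha^\ast$ under sampling with replacement or CPS, the single sort of \citep{hu} remains faster. We make no claim about successive sampling, or about other $q$-convex distributions that fail to be log-concave. Removing the dependence on $M$ and extending the verifier to draft trees are left open.

\appendix

\section{Related Works}\label{se:related}

\subsection{Multi-Draft Speculative Decoding}
The transport formulation is due to Sun et al.\ \citep{spectr}, and the two-step form of an optimal verifier to Khisti et al.\ \citep{khisti}. Our starting point is the formula and the prefix algorithm of Hu et al.\ \citep{hu}, who also gave an optimal verifier for their greedy drafts. The closest later work is that of Thomas and Pal \citep{thomas}. They use polymatroids to compute optimal residual probabilities as differences of successive minima, and Lemma~\ref{le:base} applies this device on both sides of a minimizer. They then solve truncated convex programs for drafts sampled with replacement. We replace that step by exact random splitting.

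\subsection{Reduced-Form Auctions}
Selecting a draft with a prescribed distribution corresponds to implementing a reduced-form auction, and the inequalities that define a base are those of Border \citep{border}. Independent bidders correspond to independent drafts with disjoint supports. In that setting, polynomial-time implementations are known \citep{cai,alaei}, and feasibility can be checked on a one-parameter family of sets \citep{cai,andreyanov}. Theorem~\ref{th:peel} provides such a family for dependent drafts with overlapping supports.

\subsection{Log-Concave Polynomials and Algorithmic Tools}
The inequalities of Lemma~\ref{le:form} are known. They are forms of Fenchel's inequality for mixed volumes, of Ptolemy's inequality, and of the correlation bound for Lorentzian polynomials \citep{branden}. The main step of Lemma~\ref{le:look} can be viewed as a one-sided analogue of Bonnesen's refinement of the Brunn--Minkowski inequality. Its one-sidedness is the reason that we remove tokens instead of adding them: the corresponding upward argument would need a reverse Khovanskii--Teissier inequality, which Huh showed to fail for a Lorentzian cubic (see \citep{menges}).

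Peeling is a standard approximation method for dense subgraphs \citep{charikar}. Postponing evaluations follows Minoux \citep{minoux}, and our bound on the number of epochs adapts the determinant-doubling argument of \citep{abbasi}. The last step of $\textsc{Refine}$ is a randomized pipage move \citep{calinescu}.

\section{Proofs}\label{se:proofs}

Write $D_u$ for the derivative in direction $u$. We use the following facts from \citep[Section~2]{branden} about a Lorentzian polynomial $G$. They extend to the boundary of the orthant by continuity.
\begin{enumerate}[label=(F\arabic*),noitemsep]
\item $G$ is log-concave on the nonnegative orthant, and each $\partial_xG$ is Lorentzian or zero.
\item For $\xi\ge0$, the matrix $\nabla^2G(\xi)$ has at most one positive eigenvalue.
\item Let $\mu,\nu$ be exponents of monomials of $G$ with $\nu_x>\mu_x$. Then there is $j$ with $\mu_j>\nu_j$ such that $\mu+e_x-e_j$ is also an exponent of a monomial of $G$.
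\end{enumerate}
We refer to (F3) as \emph{exchanging $x$ into $\mu$ from $\nu$}. Since every token occurs in some monomial of $g$, it implies that
\begin{equation}\label{eq:pos}
\xi\ge0,\ g(\xi)>0\quad\Longrightarrow\quad\partial_xg(\xi)>0\text{ for all }x.
\end{equation}
We also use Euler's identities $\nabla g(\xi)\cdot\xi=ng(\xi)$ and $\nabla^2g(\xi)\xi=(n-1)\nabla g(\xi)$.

\begin{lemma}\label{le:form}
Let $\ip\cdot\cdot$ be given by a symmetric matrix with nonnegative entries and at most one positive eigenvalue. For nonnegative vectors,
\begin{align}
\ip ab\ip zz&\le2\ip az\ip bz,\label{eq:three}\\
\ip ab\ip cd&\le2\bigl(\ip ac\ip bd+\ip ad\ip bc\bigr).\label{eq:four}
\end{align}
For a Lorentzian polynomial $G$ and $a,b,\xi\ge0$,
\begin{equation}\label{eq:corr}
G(\xi)\,D_aD_bG(\xi)\le2\,D_aG(\xi)\,D_bG(\xi).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:three} we may assume $\ip zz>0$. The form is then negative semidefinite on $\{k:\ip kz=0\}$, so
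\begin{equation}\label{eq:psd}
N(a,b)=\ip az\ip bz-\ip zz\ip ab
\end{equation}
is positive semidefinite. For $a\ge0$ we have $N(a,a)\le\ip az^2$. Cauchy--Schwarz gives $-N(a,b)\le\ip az\ip bz$, which is \eqref{eq:three}.

For \eqref{eq:four}, take the Gram matrix of $a,b,c,d$ and set its nonnegative diagonal to zero. The result has trace zero and at most one positive eigenvalue, so its determinant is at most zero. Let $P_1,P_2,P_3$ be the three products in \eqref{eq:four}, in order. The determinant equals $P_1^2-2P_1(P_2+P_3)+(P_2-P_3)^2$. Hence $P_1\le2(P_2+P_3)$.

Finally, \eqref{eq:corr} is trivial in degree at most one. Otherwise apply \eqref{eq:three} to $\nabla^2G(\xi)$ with $z=\xi$, and use Euler's identities.
\end{proof}

\subsection{Peeling}

\begin{proof}[Proof of Lemma~\ref{le:look}]
It suffices to find a point $\xi$ on the path from $b$ to $c$ with
\begin{equation}\label{eq:tangent}
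g(a)\le g(\xi)+\nabla g(\xi)\cdot(a-\xi).
\end{equation}
Subtracting this from the last inequality in the definition of a floor gives
\[
g(c)-g(a)\ge\nabla g(\xi)\cdot(c-a)\ge\nabla g(b)\cdot(c-a).
\]

Suppose first that $\nabla g(b)\cdot(a-b)\ge0$. Since $\nabla g(c)\cdot(a-c)\le0$, some $\xi$ on the path has $\nabla g(\xi)\cdot(a-\xi)=0$. As $g(\xi)>0$, log-concavity gives $g(a)\le g(\xi)$. This is \eqref{eq:tangent}.

Suppose now that $\nabla g(b)\cdot(a-b)<0$. Let $k=a-b$, and for $t\in[0,1]$ put
\[
\xi_t=b+tk,\qquad\varphi(t)=g(\xi_t),\qquad\psi(t)=\partial_xg(\xi_t).
\]
By \eqref{eq:pos} and the hypothesis, $\psi(1)>\psi(0)>0$. Log-concavity of $\partial_xg$ gives $\psi(t)\ge\psi(0)$ on $[0,1]$.

Fix $t$, and let $\ip\cdot\cdot$ be the form of $\nabla^2g(\xi_t)$. Then
\[
\ip kk=\varphi'',\quad\ip k{\xi_t}=(n-1)\varphi',\quad\ip k{e_x}=\psi',\quad\ip{\xi_t}{e_x}=(n-1)\psi>0.
\]
Let $\lambda=\psi'/((n-1)\psi)$ and $k'=k-\lambda\xi_t$, so that $\ip{k'}{e_x}=0$. We claim that $\ip{k'}{k'}\le0$. Otherwise the form is negative semidefinite on the orthogonal complement of $k'$. This complement contains $e_x$, and $\ip{e_x}{e_x}\ge0$, so $e_x$ is orthogonal to the whole complement. It is also orthogonal to $k'$, hence to every vector, contradicting $\ip{\xi_t}{e_x}>0$.

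Expanding $\ip{k'}{k'}\le0$ and dropping the term $\lambda^2\ip{\xi_t}{\xi_t}\ge0$ gives $\varphi''\le2\varphi'\psi'/\psi$. Thus $\varphi'/\psi^2$ is nonincreasing. Since $\varphi'(0)<0$,
\[
\varphi'(t)\le\varphi'(0)\frac{\psi(t)^2}{\psi(0)^2}\le\varphi'(0).
\]
Integration gives \eqref{eq:tangent} with $\xi=b$.

We turn to removability. In case (iii), $f$ is nonincreasing, so $f(H)\ge f(B)$. In the other cases we may assume $x\in H$. Convexity of $g$ in the coordinate $x$ gives $Q(H)-Q(H-x)\le\partial_xg(\one_H)$. If $\partial_xg(\one_H)\le w_x$, which always holds in case (i), then $f(H-x)\le f(H)$. Otherwise we are in case (ii) with $\partial_xg(\one_H)>\partial_xg(b)$. The first part of the lemma gives
\[
Q(B)-Q(H)\ge\nabla g(b)\cdot\one_{B\setminus H}\ge w(B\setminus H),
\]
that is, $f(B)\le f(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:peel}]
We check that the chosen token is removable. Suppose that $Q(B)>0$, so that the ratios are defined by \eqref{eq:pos}, and let $\rho$ be the largest. If $\rho\ge1$ or $\rho\le0$, use case (i) or (iii) of Lemma~\ref{le:look}. Otherwise use case (ii) with $b=\rho^{1/(n-1)}\one_B$. This is a floor because $g$ is positive and convex, with nondecreasing gradient, along the segment from $b$ to $\one_B$.

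If $Q(B)=0$, then $f(H)=w(H\setminus A)$ on $[A,B]$. A token with $w_x\ge0$ is clearly removable, and if there is none then case (iii) applies. The formula for $\alpha^\ast$ follows from \eqref{eq:subset}.
\end{proof}

\subsection{The Nearly Linear Algorithm}
In this subsection $\ip\cdot\cdot$ is the form of the current stage. We use \eqref{eq:three} in the form
\begin{equation}\label{eq:dom}
\ip vu\le2|u|_z\ip vz\qquad(u,v,z\ge0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{le:local}]
(a) Let $u=o-\xi\ge0$. By Euler's identities $|u|_o=D_ug(o)/(ng(o))$, so $D_ug(o)\le g(o)/8$. Applying \eqref{eq:corr} to $g$ and then to $\partial_xg$, and using \eqref{eq:pos}, we get
\[
D_u\partial_xg(o)\le\tfrac14\partial_xg(o),\qquad D_u\partial_x\partial_yg(o)\le\tfrac12\partial_x\partial_yg(o).
\]
A polynomial $G$ with nonnegative coefficients is convex and nondecreasing along the segment from $\xi$ to $o$. Hence $G(o)-D_uG(o)\le G(\xi)\le G(o)$. Apply this to $g$, $\partial_xg$ and $\partial_x\partial_yg$.

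(b) Fix $\xi\in\mathcal R$, and let $N$ be the positive semidefinite form \eqref{eq:psd} for the matrix $\nabla^2g(\xi)$ and $z=\xi$. Under the linear constraint $\nabla^2g(\xi)k\ge0$, the inequality $k^\top\nabla^2g(\xi)k\ge0$ is equivalent to $\sqrt{N(k,k)}\le\xi^\top\nabla^2g(\xi)k$. These constraints define a convex cone containing all $k\ge0$, and $\mathcal K$ is an intersection of such cones.

(c) For $\xi\in\mathcal R$, part (a) and \eqref{eq:dom} give
\[
\nabla^2g(\xi)u\le\nabla^2g(o)u\le\tfrac12\nabla^2g(o)z\le\nabla^2g(\xi)z.
\]
Also $(z-u)^\top\nabla^2g(\xi)(z-u)\ge\frac12\ip zz-2\ip uz\ge0$.

(d) Since $o\in\mathcal R$, we have $\ip{c-b}o\ge0$, so $c\in\mathcal R$. The set $\mathcal R$ is convex and thus contains the segment. By the definition of $\mathcal K$, the gradient is nondecreasing and $g$ is convex along the segment. By (a), $g$ is positive on it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:correct}]
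The first call of a stage satisfies \eqref{eq:pre}. Consider any call that satisfies it. Since $z\ge0$, we have $b\preceq c_0$ and $c_0\in\mathcal R$.

\emph{Step 1.} A token reached at $c_0$ stays reached at $\one_B$ as $B$ shrinks, so it is removable by Lemma~\ref{le:look}(i). If there is no such token, let $\xi$ be the first point of the segment at which a token $x$ is reached. Then $w_x=\partial_xg(\xi)$, and $w_y\le\partial_yg(\xi)$ for $y\in U$. The tokens outside $U$ have $w_y<\partial_yg(b)\le\partial_yg(\xi)$. By Lemma~\ref{le:local}(d), $\xi$ is a floor for $c_0$, so Lemma~\ref{le:look}(ii) applies.

\emph{Steps 2(a) and 2(b).} At the start of an epoch $|c_0-c_1|_z\le\beta$. Hence $b\preceq c_1$ and $c_1\in\mathcal R$. Lemma~\ref{le:local}(a) and Euler's identity give
\begin{equation}\label{eq:c1}
\ip v{c_1}\ge v^\top\nabla^2g(c_1)c_1\ge\tfrac34\ip vo\qquad(v\ge0).
\end{equation}
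We have $|h|_z\le\beta+\delta\le2\beta$ and $z\le o$. By \eqref{eq:dom},
\begin{equation}\label{eq:hh}
\delta^2\ip zz\le\ip hh\le4\beta\ip hz\le\min\{\ip zz,\ip ho\}.
\end{equation}
Thus $0<\tau\le1$, and $0\le z'\le c_1$. Two applications of \eqref{eq:c1} show that $\ip{c_1}{c_1}>0$, so $\ip{z'}{z'}>0$. Since $|\kappa|_h\le1$ and $|\tau c_1|_h\le|\tau o|_h=1$, we have $|z'|_h\le1$. By \eqref{eq:dom},
\begin{equation}\label{eq:zprime}
\ip v{z'}\le2\ip vh\qquad(v\ge0).
\end{equation}
Taking $v=z$ gives $|z'|_z\le4\beta$. Therefore $|c_0-c_1+z'|_z\le5\beta=\frac14$, and Lemma~\ref{le:local}(c) shows that $b\preceq b'$. It follows that $b'\in\mathcal R$ and that every token reached at $b'$ is reached at $b$. The recursive call therefore satisfies \eqref{eq:pre}.

\emph{Step 2(c).} Suppose that a token $x$ is about to be removed, so that $|c_1-\one_B|_{z'}\le\beta$. This quantity never decreases, so the recursive call, if there was one, stopped because it had removed all of $U'$. Also $b'\preceq\one_B$ by Lemma~\ref{le:local}(c). Let $\xi$ be the first point on the segment from $b'$ to $b$ at which $x$ is reached. Then $b\preceq\xi\preceq b'\preceq\one_B$, so $\xi$ is a floor for $\one_B$. We have $w_x=\partial_xg(\xi)$. The remaining tokens of $U$ have $w_y\le\partial_yg(\xi)$ by the sorting, and those outside $U$ have $w_y<\partial_yg(b)\le\partial_yg(\xi)$. So Lemma~\ref{le:look}(ii) applies.

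\emph{The end of a stage.} Let $\lambda_0=1-1/(8n)$, and suppose that the stage itself is about to remove $x$ from the set with indicator $c=\one_B$. As in Step 2(c), all tokens reached at $\lambda_0o$ are gone, $\lambda_0o\preceq c$, and $c\in\mathcal R$. If $w_x\le0$, then Lemma~\ref{le:look}(iii) applies. Otherwise $w_x/\partial_xg(o)=\lambda_1^{n-1}$ for some $0<\lambda_1<\lambda_0$, and by Lemma~\ref{le:look}(ii) it suffices to show that $\lambda_1o$ is a floor for $c$.

Use the path from $\lambda_1o$ to $\lambda_0o$ to $c$. The gradient is nondecreasing along it, and Lemma~\ref{le:local}(d) covers the second segment. On the first segment,
\[
g(\lambda o)+\nabla g(\lambda o)\cdot(c-\lambda o)=g(o)\bigl(n|c|_o\lambda^{n-1}-(n-1)\lambda^n\bigr).
\]
This is nondecreasing for $\lambda\le|c|_o$, and $|c|_o\ge\lambda_0$ because $c\in\mathcal R$. Its value at $\lambda_0$ is at most $g(c)$, as required.

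The removals made when $Q(B)=0$ were justified in the proof of Theorem~\ref{th:peel}. Finally, every call removes a token before it recurses, and every epoch and every stage removes a token. Hence the algorithm terminates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:count}]
\emph{Stages.} Let $u$ be the indicator of the tokens removed in a stage other than the last. Then $8D_ug(o)/g(o)=|u|_{o/(8n)}>\beta$. By log-concavity, $g(o-u)\le e^{-1/160}g(o)$. Positive values of $Q$ lie in $[1/M,1]$, so there are $O(L)$ stages.

\emph{Epochs.} Consider an epoch other than the last of its call. Let $u$ be the indicator of the tokens removed in it, including those removed by the recursive call. The epoch did not exhaust $U$, so $|u|_{z'}>\beta$. Let $m=\ip\kappa o$ be the value of \eqref{eq:knap}. By \eqref{eq:c1},
\[
\ip{z'}{z'}\ge\tfrac12\tau\ip\kappa{c_1}\ge\tfrac38\tau m.
\]
By \eqref{eq:four}, $\ip u\kappa\ip ho\le2(\ip uh\ip\kappa o+\ip uo\ip\kappa h)$. Hence $\ip u\kappa\le2\tau(|u|_hm+\ip uo)$, and
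\[
\ip u{z'}\le\tau\bigl(|u|_hm+\tfrac32\ip uo\bigr).
\]
Combining these bounds with $|u|_{z'}>1/20$ gives $\frac3{160}m<|u|_hm+\frac32\ip uo$. Thus
\begin{equation}\label{eq:dich}
|u|_h\le\tfrac1{160}\quad\Longrightarrow\quad\ip uo\ge\tfrac1{120}m.
\end{equation}

Let $h_j$ be the vector $h$ in the $j$th epoch of the call. The numbers $\ip{h_j}{h_j}$ are nondecreasing. By \eqref{eq:hh}, the epochs fall into $O(\log(1/\delta))=O(L)$ consecutive groups within which these numbers vary by a factor of at most $1+1/80$.

Fix a group with last epoch $k$. For $j$ in the group, let $v_j=h_k-h_j$ be the indicator of the tokens removed in epochs $j,\dots,k-1$. Since
\[
\ip{h_k}{h_k}\ge\ip{h_j}{h_j}\bigl(1+2|v_j|_{h_j}\bigr),
\]
we have $|v_j|_{h_j}\le1/160$. So $v_j$ is feasible for \eqref{eq:knap} in epoch $j$, and for $j<k$ the premise of \eqref{eq:dich} holds for $u=v_j-v_{j+1}\le v_j$. It follows that
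\[
\ip{v_{j+1}}o\le\bigl(1-\tfrac1{120}\bigr)\ip{v_j}o.
\]
For $j<k$, the number $\ip{v_j}o=(n-1)D_{v_j}g(o)$ lies in $[1/M,n^2]$ by \eqref{eq:pos}. Hence a group has $O(L)$ epochs, and a call has $O(L^2)$.

\emph{Calls containing a token.} Fix $x$, and write $\gamma(c)=\partial_xg(c)-w_x$. The margin $\gamma(\one_B)$ is a multiple of $1/M$ and never increases. Suppose that a call \emph{passes} $x$ in some epoch, meaning that $x\in U'$. Then $x$ survived Step 1, so $\gamma(c_0)\ge1/M$. Also $w_x\ge0$, so $\gamma(c_0)\le n$. By Lemma~\ref{le:local}(a) and \eqref{eq:zprime},
\begin{align*}
\gamma(c_1)&\le\partial_xg(c_1)-\partial_xg(b')\le\ip{e_x}{z'}\le2\ip{e_x}{c_0-c_1}+2\delta n^2\\
&\le4\bigl(\gamma(c_0)-\gamma(c_1)\bigr)+\frac1{10M}.
\end{align*}
By integrality the last term can be dropped, so $\gamma(c_1)\le\frac45\gamma(c_0)$.

Call the time from the start of the call to the start of this epoch a \emph{passing interval}. We have shown that at most $D=O(L)$ passing intervals of $x$ can be pairwise disjoint.

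The calls of a stage with $x\in U$ form a rooted tree, whose internal nodes are the calls that pass $x$. The passing intervals along a path from the root are disjoint, so a path has at most $D$ internal nodes. Internal nodes without internal children have disjoint lifetimes, each containing a passing interval, so there are at most $D$ of them. Hence the tree has at most $D^2$ internal nodes. Each has $O(L^2)$ children, which gives $O(L^4)$ nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
The chain is exact by Lemma~\ref{le:correct}. Count Step 1 as one more epoch. By Lemma~\ref{le:count}, the sum of $|U|$ over all epochs is $O(VL^7)$.

An epoch needs a constant number of inner products in total for its vectors $o,h,z,z'$, and the inner products of each $e_x$, $x\in U$, with these vectors. It also needs each $\partial_xg$, $x\in U$, as a polynomial along one segment. Each of these is obtained by interpolation from $O(n^2)$ values of $g$. The loop conditions are maintained by adding up these inner products, and \eqref{eq:knap} is solved by sorting.

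For a token being sorted along a segment, $\partial_xg-w_x$ is a nonconstant monotone polynomial of degree less than $n$ with exactly one root on the segment. Comparing two tokens amounts to finding the sign of one such polynomial at the root of the other. The Sturm--Tarski theorem does this with $\poly(n)$ field operations and comparisons \citep[Chapter~2]{bpr}, so no root has to be computed. Outside the calls, each stage needs one gradient and one sort. This proves the bound on evaluations.

Now suppose that $g$ has a summary. Maintain the sums of the vectors $a_{x,k}$ over $B$ and over the tokens removed in the current stage. Consider an epoch, and let $U^\uparrow$ be the set $U$ of the parent call, or $\Sigma$ for the first call of a stage. Up to a change in one coordinate, the epoch evaluates $g$ at $\poly(n)$ points. Each is a linear combination of $o$, $c_0$, $c_1$ and two knapsack vectors supported in $U^\uparrow$. Outside $U^\uparrow$, such a point is constant on $B$, constant on the tokens removed in the stage, and zero elsewhere. Its summary therefore costs $|U^\uparrow|\Gamma\poly(n)$ operations. Charge this to the parent epoch that made the call, which is charged by $O(L^2)$ epochs. Changing one coordinate and evaluating $G$ costs $\Gamma\poly(n)$. The total is $V\Gamma\poly(n,L)$.

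Evaluating $f$ along the chain fits within the same bounds, and gives $\alpha^\ast$ by \eqref{eq:subset}.
\end{proof}

\subsection{The Verification Algorithm}

\begin{proof}[Proof of Lemma~\ref{le:base}]
We use the greedy inequality of Edmonds \citep{edmonds}: if $F$ is submodular on $[A',B']$ and $v$ is its vector of increments along a maximal chain, then $v(T\setminus A')\le F(T)-F(A')$ for all $T\in[A',B']$, with equality at $B'$.

Let $B_s$ minimize $f$. Define
\[
F^-(T)=\min_{H\in[A,T]}f(H)\ \text{ on }[A,B_s],\qquad F^+(T)=\min_{H\in[T,B]}f(H)\ \text{ on }[B_s,B].
\]
Both functions are submodular, as one sees by taking the union and intersection of minimizers. Both are at most $f$, and agree with $f$ at the endpoints of their intervals. Since the chain is exact, their values on it are the prefix minima and suffix minima of the sequence $f(B_j)$.

Let $v$ consist of the increments of $F^-$ up to $B_s$ and those of $F^+$ afterwards, and put $r=w-v$. On either interval $[A',B']$,
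\[
r(T\setminus A')\ge w(T\setminus A')-f(T)+f(A')=Q(T)-Q(A'),
\]
with equality at $B'$. So $r$ is a base of both intervals, and hence of $[A,B]$. The increments of $F^-$ are nonpositive and sum to $\min f-f(A)$. Those of $F^+$ are nonnegative and sum to $f(B)-\min f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:refine}]
\emph{The procedure is valid.} With $w=r$, the function $f$ is minimized at both $A$ and $B$. By Lemma~\ref{le:base}, $r^+\le r$ on $C\setminus A$ and $r^+\ge r$ on $B\setminus C$. The set $C$ is tight for $r^+$. The tokens $x,y$ of Step 2 exist because $r^{t'}-r$ has sum zero on $U$ and negative sum on $H\setminus A$. Step 3 preserves the mean, since $\frac t{1+t}r^++\frac1{1+t}r^t=r$. Step 4 also preserves it. By the choice of $\sigma$, both signs in Step 4 give bases, and at least one makes $T$ tight.

\emph{Measuring progress.} Let
\[
\pi=\Pr(S\subseteq B,\ |S\cap U|\ge2),\qquad\cut(T)=\Pr(S\subseteq B,\ S\text{ meets both }T\setminus A\text{ and }B\setminus T).
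\]
Write $\Phi=\Phi[A,B]$. Each outcome counted by $\pi$ contributes $|S\cap U|\le n$ to $\Phi$, so $\Phi\le n\pi$. After a split at $T$, an outcome counted by $\cut(T)$ contributes at most $|S\setminus T|\le|S\cap U|-1$, and other contributions are unchanged. So the split lowers the total of $\Phi$ by at least $\cut(T)$.

\emph{The set $C$ has a large cut.} Let $U_-$ and $U_+$ be the sets of low and high tokens. From $s_r(A\cup U_-)\ge0$ and $s_r(B\setminus U_+)\ge0$ we obtain
\begin{align*}
\Pr(S\subseteq A\cup U_-,\ |S\cap U_-|\ge2)&=Q(A\cup U_-)-Q(A)-\ell(U_-)\le(r-\ell)(U_-),\\
\Pr(S\subseteq B,\ |S\cap U_+|\ge2)&\le u(U_+)-Q(B)+Q(B\setminus U_+)\le(u-r)(U_+).
\end{align*}
The right-hand sides add up to at most $\Phi/(2n)\le\pi/2$. In every other outcome counted by $\pi$, the set $S\cap U$ is neither entirely low nor entirely high, so $C$ separates it with probability at least $1/2$. Hence
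\begin{equation}\label{eq:cutC}
\E\cut(C)\ge\pi/4.
\end{equation}

\emph{The set $T$ has a large cut.} Suppose that Step 4 is reached, and write $s=s_{r^t}$. Bases are nonnegative and have total at most one, so $s(H)<t'-t\le\eta$. Hence also $s(T)<\eta$.

The directions in which their coordinates moved show that $y\notin C$ and $x\in C$. So $y$ is not low and $x$ is not high for the original base $r$. The numbers $d_x,d_y$ are positive, hence at least $1/M$. Since $|r^t_j-r_j|\le t_0d_j$ for every token $j$,
\[
r^t_y-\ell_y\ge\frac{d_y}{4n},\qquad u_x-r^t_x\ge\frac{d_x}{4n}.
\]
Let $J\in[A,B]$ contain $y$ but not $x$, with $s(J)<\eta$. The inequalities $s(J-y)\ge0$ and $s(J+x)\ge0$ give $Q(J)-Q(J-y)\ge r^t_y-\eta$ and $Q(J+x)-Q(J)\le r^t_x+\eta$. Therefore
\begin{equation}\label{eq:wit}
\begin{aligned}
\Pr(y\in S\subseteq J,\ S-y\text{ meets }J\setminus A)&=Q(J)-Q(J-y)-\ell_y\ge d_y/(8n),\\
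\Pr(x\in S\subseteq B,\ S-x\text{ meets }B\setminus J)&=u_x-Q(J+x)+Q(J)\ge d_x/(8n).
\end{aligned}
\end{equation}
We claim that
\begin{equation}\label{eq:witT}
\begin{aligned}
\Pr(y\in S\subseteq B,\ S-y\text{ meets }T\setminus A)&\ge d_y/(8n),\\
\Pr(x\in S\subseteq B,\ S-x\text{ meets }B\setminus T)&\ge d_x/(8n).
\end{aligned}
\end{equation}
If $y\in T$, take $J=T$ in \eqref{eq:wit}. Otherwise $y\in H\setminus T$ and $x\in T\setminus H$. The probability in \eqref{eq:super} equals $s(H)+s(T)-s(H\cup T)-s(H\cap T)$. This is less than $2\eta<1/M$, so it is zero. Thus no monomial of $g$ supported in $H\cup T$ meets both $H\setminus T$ and $T\setminus H$. We draw two consequences.
\begin{itemize}[leftmargin=*]
\item No monomial supported in $H$ contains $y$ and another token of $H\setminus T$. Exchanging $x$ into it would keep one of the two tokens and give a forbidden monomial.
\item No monomial $\nu$ contains $x$ and another token $x'\in T\setminus H$. Suppose that one does. By \eqref{eq:wit} with $J=H$, some monomial $\mu$ supported in $H$ contains $y$. Exchange $x$ and then $x'$ into $\mu$ from $\nu$. The second exchange does not remove $x$, whose exponent is $1\le\nu_x$. If the result does not contain $y$, exchange $y$ into it from $\mu$. We obtain a monomial supported in $H\cup T$ that contains $y$ and one of $x,x'$, which is forbidden.
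\end{itemize}
By these two facts, the events in \eqref{eq:wit} with $J=H$ imply those in \eqref{eq:witT} almost surely. This proves the claim.

Now let $\ip\cdot\cdot$ be the form of $\nabla^2g(\one_B)$, restricted to $U$ and with its diagonal set to zero. It has at most one positive eigenvalue. Its entry at $i\ne j$ is $\E[N_iN_j;\,S\subseteq B]$, where $N_i$ is the number of drafts equal to $i$. Put $a=\one_{T\setminus A}$ and $b=\one_{B\setminus T}$. The numbers of drafts in two disjoint sets have product at most $n^2/4$, so
\[
\ip{e_y}b\le\tfrac{n^2}4d_y,\qquad\ip{e_x}a\le\tfrac{n^2}4d_x,\qquad\ip ab\le\tfrac{n^2}4\cut(T).
\]
By \eqref{eq:witT}, $\ip{e_y}a\ge d_y/(8n)$ and $\ip{e_x}b\ge d_x/(8n)$. Inequality \eqref{eq:three} gives $\ip{e_y}a\ip bb\le2\ip{e_y}b\ip ab$, whence
\[
\ip bb\le4n^3\ip ab\le n^5\cut(T).
\]
Using $x$ in the same way gives $\ip aa\le n^5\cut(T)$. Consequently
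\begin{equation}\label{eq:cutT}
\pi\le\cut(T)+\tfrac12\ip aa+\tfrac12\ip bb\le2n^5\cut(T).
\end{equation}

\emph{Expected decrease.} Condition on $C$. If $t=t_0$, we split at $C$ with probability $1/(4n+1)\ge1/(6n^5)$. Otherwise we split at $T$ with probability at least $1/(2(1+t))\ge1/3$, and $\cut(T)\ge\cut(C)/(2n^5)$ by \eqref{eq:cutT}. In both cases the expected decrease is at least $\cut(C)/(6n^5)$. By \eqref{eq:cutC}, its average over $C$ is at least $\pi/(24n^5)\ge\Phi/(24n^6)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:verify}]
Consider a process that does not look at the drafts. It starts from $[\varnothing,\Sigma]$ and $r^\ast$, and in each round it applies $\textsc{Refine}$ independently to every current interval. After $j$ rounds, the sets $B\setminus A$ partition $\Sigma$. Let $r^{(j)}$ be the combined vector of bases and $\Phi_j$ the total of $\Phi$. By Lemma~\ref{le:refine},
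\[
\E r^{(j)}=r^\ast,\qquad\E\Phi_j\le n\Bigl(1-\frac1{24n^6}\Bigr)^j.
\]
At each time, exactly one current interval $[A,B]$ has $S\subseteq B$ and $S\not\subseteq A$. The verifier simulates this interval alone, and stops when $|S\setminus A|=1$. The token in $S\setminus A$ would then stay the same in all later rounds. The probability that the verifier has not stopped after $j$ rounds is at most $\E\Phi_j$, so it stops almost surely.

\emph{Distribution of $Y$.} Condition on the first $j$ rounds of the process, which are independent of $S$. Let $x\in B\setminus A$ for a current interval $[A,B]$. The verifier has stopped with $Y=x$ exactly when $x\in S\subseteq A+x$. This has conditional probability $\ell_x\le r^{(j)}_x$. Taking expectations and letting $j\to\infty$ gives $\Pr(Y=x)\le r^\ast_x$. Both sides sum to one over $x$, so $Y\sim r^\ast$.

\emph{Losslessness and optimality.} Step 3 outputs $x$ with probability $\min(p_x,r^\ast_x)+(p_x-r^\ast_x)_+=p_x$. Since $Y\in S$, the acceptance rate is at least
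\[
\sum_x\min(p_x,r^\ast_x)=1-\sum_x(r^\ast_x-p_x)_+=1+\min_H\bigl(p(H)-Q(H)\bigr)=\alpha^\ast,
\]
by Lemma~\ref{le:base} and \eqref{eq:subset}. No lossless verifier exceeds $\alpha^\ast$, so equality holds.

\emph{Cost.} The entries of $r^\ast$ are multiples of $1/M$. Lemma~\ref{le:base} and Step 4 of $\textsc{Refine}$ introduce no new denominators. All values of $t$ in the bisection have a common denominator at most $16nM$. So the weights used in round $j$ have a known common denominator that is a multiple of $M$ and is at most $M(16nM)^j$. By Theorem~\ref{th:fast} with this denominator, the $O(L)$ exact chains of round $j$ cost $V\poly(n,jL)$ evaluations. The values $\ell_x,u_x$ cost $O(V)$ more. Round $j$ is run with probability at most $n(1-1/(24n^6))^{j-1}$. Summing over $j$ gives $V\poly(n,L)$ evaluations in expectation. With a summary, the same sum gives $V\Gamma\poly(n,L)$ operations.
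\end{proof}

\end{document}
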